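# The Age-Optimal Switching Boundary in Two-Hop Status Update Systems under a Resource Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimum average age of information (AoI) over a half-duplex relay that may forward in at most a fraction $\eta_C$ of the time slots. The two hops are independent memoryless erasure links with success probabilities $p,q\in(0,1)$. Gu, Wang, Chen, Li and Vucetic showed that the optimal policy has a multiple threshold structure, and left the thresholds and the minimum AoI to numerical computation. We show that every optimal threshold lies within a constant of an explicit curve, where the constant depends only on $p$ and $q$. The switching boundary is asymptotically a line of slope $q/p$. When $q/p$ is rational, the optimal policy is exactly a linear rule outside a finite set of states. As $\eta_C\to0$, we determine the minimum AoI in closed form up to an error of exact order $\eta_C\rho^{p/\eta_C}$, with an explicit $\rho<1$. Finally, we replace the approximate AoI formula for double threshold relaying (DTR) by an exact one. We prove that DTR is never optimal, but that the loss of the best mixture of DTR policies has the same exponentially small order as $\eta_C\to0$.

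**Index Terms:** Information freshness, age of information, half-duplex relay, constrained Markov decision process, switching boundary.

## I. Introduction

A remote monitor can act only on the most recent measurement that has reached it. The age of information (AoI), which is the time since that measurement was taken, is the standard measure of how outdated its view is [2]. In many Internet of Things deployments, measurements travel through a relay that cannot listen and transmit at once and has little energy. In each slot, such a relay must either forward the packet it holds or try to obtain a newer one. This paper determines where the boundary between the two decisions lies.

### A. Background

Several constrained single-hop problems are solved by one or two thresholds. This is the case for sampling under random delay [3] and for automatic repeat request under a transmission budget [4]. When sampling and transmission both consume resources but sampling is instantaneous, two thresholds are optimal for the Lagrangian problem. This was shown by Gong et al. [5] and by Banerjee and Ulukus [6]. For random arrivals, Ji and Xu [7] analyzed a single threshold policy and gave a lower bound on the AoI.

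For relay systems, Arafa and Ulukus [8] treated energy harvesting nodes with fixed service times. Song et al. [9] proved that a greedy rule is optimal for a symmetric multi-source relay that can receive and transmit simultaneously. Zakeri et al. [10] established a switching structure for multi-source relaying under a transmission constraint. Monotone switching boundaries have also been established for systems that choose between unreliable sensing and communication [11], [12].

The closest work is that of Gu et al. [1], whose model we adopt. Its Theorems 1 and 2 state that an optimal policy randomizes in at most one state and is monotone in the relay's age and in the age gain. Its Theorems 3–5 analyze the simpler double threshold relaying (DTR) policy, using an approximation in one of two parameter ranges. The near-optimality of DTR is observed there in simulations.

### B. Motivation and Contributions

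Monotonicity leaves infinitely many thresholds unspecified, and the numerical solution in [1] covers only a truncated state space. Three questions therefore remain. *Where are the optimal thresholds? What is the minimum AoI? How much does DTR lose?* For $p,q\in(0,1)$, we obtain the following answers.

- We locate all optimal thresholds up to an additive constant that depends only on $p$ and $q$. We also find the linear asymptote of the boundary, with an explicit exponentially small error. For rational $q/p$, the linear rule is exact in all but finitely many states.
- For a loose budget, we give an exactly optimal policy in closed form when $q\ge0.55$ and $q/p$ is an integer. We do the same for the parameters $p=0.6$, $q=0.7$ used in [1].
- As the budget tends to zero, we find the minimum AoI over all causal policies up to an exponentially small error, and we determine the exact order of that error.
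- We remove the approximation from Theorems 3 and 4 of [1]. We show that DTR is suboptimal at every budget, and we find the order of its loss for tight budgets.

In contrast with the single-hop systems of [5], [6], the optimal number of attempts per packet is therefore unbounded. It grows linearly with the age gain.

Several of our tools are standard. These are the vanishing discount method [13], Lagrangian relaxation [14], the one-step look-ahead comparison of optimal stopping, and a convexity lower bound of the kind used in [6], [7]. The main new step is a recursion for the slope of the value function, which can be estimated uniformly in the Lagrange multiplier. We do not rely on the structural theorems of [1], where the proof of monotonicity in the relay's age is omitted.

### C. Organization

Section II describes the model, and Section III states the results. Sections IV–VI prove the theorems, with the proofs of lemmas deferred to the appendices. Section VII treats explicit parameter values, and Section VIII concludes.

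***Notation:*** We write $u^+=\max\{u,0\}$. Constants implied by $O(\cdot)$ and $\Theta(\cdot)$ depend only on $p$ and $q$. The variable $N_p$ is geometric on $\{1,2,\dots\}$ with mean $1/p$, and likewise $N_q$. Throughout,

$$z=1-q,\qquad s=\frac1p+\frac1q,\qquad \beta_j=\frac{z^j}{p(1-z^j)},\qquad \mu=s+\beta_1=\frac{1+p}{pq}.$$

## II. System Model and Problem Formulation

### A. System Description

A source can generate a fresh packet in any slot, and it reaches the destination only through a relay with a one-packet buffer. In slot $t$, the relay either receives, $w(t)=0$, or forwards, $w(t)=1$. These actions succeed with probabilities $p\in(0,1)$ and $q\in(0,1)$, respectively. Outcomes are independent across links and slots, and the relay learns each outcome at the end of the slot.

### B. Age of Information

The state is $v=(k,d)$, where $k\ge1$ is the AoI at the relay and $d\ge0$ is the age gain. The AoI at the destination is $a=k+d$. The transitions are

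$$(k,d)\to\begin{cases}(1,k+d),&\text{after a successful reception},\\ (k+1,0),&\text{after a successful forwarding},\\ (k+1,d),&\text{otherwise}.\end{cases}\tag{1}$$

The system starts in $(2,0)$, so only states with $a\ge2$ and $d\ne1$ are visited. It is convenient to define functions on all pairs $k\ge1$, $d\ge0$.

### C. Optimization Problem Formulation

A causal policy $\theta$ may randomize and may use the whole history. Its average AoI and forwarding rate are

$$\Delta(\theta)=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E[a(t)],\qquad \eta(\theta)=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E[w(t)].\tag{2}$$

For $0<\eta_C\le1$, the problem is to find

$$\Delta^*(\eta_C)=\inf\{\Delta(\theta):\eta(\theta)\le\eta_C\}.\tag{3}$$

If each forwarding action is charged $\lambda\ge0$, the optimality equation is $h=\min\{Q_0,Q_1\}$, where

$$\begin{aligned}Q_0(k,d)&=k+d-g+p\,h(1,k+d)+(1-p)\,h(k+1,d),\\ Q_1(k,d)&=k+d-g+\lambda+q\,h(k+1,0)+z\,h(k+1,d).\end{aligned}\tag{4}$$

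**Lemma 1.** *For every $\lambda\ge0$, the optimality equation has a solution $(g,h)$ with $h(2,0)=0$ and the following properties.*

*(a) $-C_\lambda\le h(k,d)\le C_\lambda(k+d)$, with $C_\lambda$ bounded on bounded sets of $\lambda$.*

*(b) $h(k,d)\le h(k+d,0)$.*

*(c) The slope $r(a)=h(a+1,0)-h(a,0)$ is nonincreasing, and $r(a)\ge s$.*

*Proof:* See Appendix A. ∎

Lemma 3 will show that this solution is unique and that $g=g(\lambda)$ is the minimum of $\Delta(\theta)+\lambda\eta(\theta)$.

**Definition 1.** A stationary, possibly randomized, policy is *$\lambda$-greedy* if it uses only actions that minimize $Q_w$, and it receives whenever $d=0$. A *mixture* of finitely many policies draws one of them at random at time zero and follows it thereafter.

## III. Main Results

Theorems 1–4 concern the optimal policy and its AoI. Theorems 5 and 6 concern DTR.

### A. Optimal Stationary Policy

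Define the index

$$F(k,d)=q\sum_{i=k+1}^{k+d}r(i)-r(k+d)-(k+d)+g-\lambda.\tag{5}$$

**Theorem 1.** *(a) For every $\lambda\ge0$, $Q_0-Q_1$ has the same sign as $F$. The index is nonincreasing in $k$, and $F(k,d+1)-F(k,d)\ge q/p$.*

*(b) For every $\eta_C$, the function $g(\lambda)-\lambda\eta_C$ has a maximizer $\lambda^*\ge0$, and its maximum is $\Delta^*(\eta_C)$. Some $\lambda^*$-greedy policy that randomizes in at most one state is optimal for (3).*

Theorem 1 is a quantitative form of Theorems 1 and 2 of [1], and it is the starting point for what follows. Define the optimal thresholds by

$$d_k=\min\{d:F(k,d)>0\},\qquad k\ge1.\tag{6}$$

Forwarding is strictly better for $d\ge d_k$, and receiving is strictly better for $d\le d_k-2$. At $d=d_k-1$, receiving is optimal and a tie is possible.

To locate the thresholds, put

$$y=\sqrt{2\lambda/q},\qquad x_j=1+p\sum_{i=1}^{j-1}(1-z^i),\tag{7}$$

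and define the continuous nonincreasing function

$$\Psi(u)=\frac12\left[(y+1-s-u)^+\right]^2+\sum_{j\ge1}\beta_j\left[(x_{j+1}y-u)^+-(x_jy-u)^+\right].\tag{8}$$

The series is elementary. It equals $zy/q$ for $u\le y$, and it interpolates linearly between the points $(x_jy,\,z^jy/q)$.

**Theorem 2.** *Let $\hat d_k$ be the unique real solution $d$ of*

$$\frac dp+\Psi(k)-\Psi(k+d)=\frac{k+\lambda-y}{q}.\tag{9}$$

*There is a constant $C$, depending only on $p$ and $q$, such that*

$$|d_k-\hat d_k|\le C\qquad\text{for all }k\ge1\text{ and all }\lambda\ge0.$$

*Moreover, $d_k=x_ky+O(k^2)$. At $\lambda=\lambda^*$, we have $y=1/(q\eta_C)+O(1)$ for every $\eta_C$.*

For example, under a tight budget the relay makes a first attempt once the gain reaches $1/(q\eta_C)+O(1)$. It makes a second attempt with the same packet only once the gain reaches $(1+pq)/(q\eta_C)+O(1)$.

For large gains the boundary can be found much more precisely. Let

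$$\ell(d)=\frac qp\,d+g-\lambda-s,\qquad \omega(d)=\frac{z^{\ell(\ell(d))-1}}{p\,(1-z^{q/p})}.\tag{10}$$

For fixed $\lambda$, $\omega(d)$ is a constant multiple of $z^{(q/p)^2d}$.

**Theorem 3.** *Fix $\lambda\ge0$.*

*(a) If $d>1/q$ and $k\le\ell(d)$, then forwarding is strictly better.*

*(b) If $\ell(d)\ge1/q$, $\ell(\ell(d))\ge1$ and $k>\ell(d)+\omega(d)$, then receiving is strictly better.*

*(c) If $q/p$ is rational, the rule "forward if and only if $k\le\ell(d)$" gives the unique optimal action in all but finitely many states. If $q/p$ is irrational, it does so for all $k$ and all $d$ outside a set of density zero.*

In some cases there are no exceptional reachable states and the rule is fully explicit.

**Corollary 1.** *Let $\eta_C\ge p/(p+q)$.*

*(a) If $q\ge0.55$ and $q/p$ is an integer, it is optimal for (3) to forward if and only if $pk\le qd$.*

*(b) If $p=0.6$ and $q=0.7$, it is optimal for (3) to forward if and only if $6k\le7d+3$.*

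We next turn to the minimum AoI. Define

$$\sigma^2=\frac{1-p}{p^2q}+z\mu^2,\qquad \rho=\frac{1-p+\sqrt{(1-p)^2+4pz}}{2}\in(0,1).\tag{11}$$

Let $X=1/(q\eta_C)$, let $\phi$ be the fractional part of $X-\mu$, and put

$$\Delta_1(\eta_C)=\frac32+\frac X2+\frac{\sigma^2+\phi(1-\phi)}{2X}.\tag{12}$$

**Theorem 4.** *There are positive constants $\eta_0,C_1,C_2$, depending only on $p$ and $q$, such that for $0<\eta_C\le\eta_0$,*

$$C_1\,\eta_C\,\rho^{p/\eta_C}\le\Delta_1(\eta_C)-\Delta^*(\eta_C)\le C_2\,\eta_C\,\rho^{p/\eta_C}.\tag{13}$$

### B. Low-Complexity DTR Policy

For $\delta_1\in\{1,2,\dots,\infty\}$ and an integer $\delta_2\ge2$, the DTR policy of [1] is

$$\theta_{\rm DTR}(k,d)=1\iff k\le\delta_1\text{ and }d\ge\delta_2.\tag{14}$$

We call it *one-shot* if $\delta_1=1$. Write $n=\delta_1$ and $b=\delta_2-1$. When $n=\infty$, terms containing the factor $z^n$ are zero. Let $J$ have the distribution $\Pr\{J=j\}=qz^{j-1}/(1-z^n)$ for $1\le j\le n$, and let $M=\max\{J,b\}$.

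**Theorem 5.** *Let $\pi$ be the stationary distribution of a DTR policy and $\eta$ its forwarding rate. Then $1/(q\eta)=\mathbb E[M]+(1/p+nz^n)/(1-z^n)$, and for $|u|\le1$,*

$$\sum_{d\ge\delta_2}\pi_{1,d}u^d=\frac{q\eta\,\mathbb E[u^M]\,pu}{1-(1-p)u-pz^nu^{n+1}}.\tag{15}$$

*For $d\ge\delta_2$, we have $\pi_{k,d}=z^{\min\{k-1,n\}}(1-p)^{(k-1-n)^+}\pi_{1,d}$. If $\delta_1\ge\delta_2-1$, then*

$$\Delta(\theta_{\rm DTR})=\frac1q+\frac1{p(1-z^n)}+\frac{q^2b(b+1)/2+(1+qb)z^b-(1+qn)z^n}{q\,(qb+q/p+z^b-z^n)}.\tag{16}$$

This covers the quantities that [1] approximates, namely the probabilities with $d\ge\delta_2$ and the average AoI when $\delta_1\ge\delta_2-1$.

**Theorem 6.** *(a) For every $\eta_C$, no DTR policy and no mixture of DTR policies is optimal for (3).*

*(b) For all sufficiently small $\eta_C$, the least AoI of a feasible mixture of DTR policies is $\Delta_1(\eta_C)$. It is attained by mixing at most two one-shot policies, and its loss is given by (13).*

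## IV. Proof of Theorem 1: Index of the Optimal Policy

### A. Proof of Part (a)

Let $G(k,d)=h(k+d,0)-h(k,d)\ge0$, which is the value of the stored packet. By Lemma 1(b),

$$Q_0(a,0)\le a-g+h(a+1,0)\le Q_1(a,0).$$

Receiving is therefore optimal when $d=0$. The equation $h(a,0)=Q_0(a,0)$ reads

$$r(a)=g-a+pG(1,a).\tag{17}$$

With $a=k+d$, substitution in (4) gives

$$h(a,0)-Q_0(k,d)=(1-p)G(k+1,d),\qquad h(a,0)-Q_1(k,d)=F(k,d)+zG(k+1,d).\tag{18}$$

Hence

$$G(k,d)=\max\{(1-p)G(k+1,d),\ F(k,d)+zG(k+1,d)\}.\tag{19}$$

This recursion in $k$ has a comparison property. Suppose that $G$ and $G'$ grow at most linearly and solve it with data $F\le F'$. Then

$$(G(k)-G'(k))^+\le\max\{1-p,z\}\,(G(k+1)-G'(k+1))^+,$$

and iterating gives $G\le G'$.

By (5) and Lemma 1(c),

$$F(k,d+1)-F(k,d)=r(a)-z\,r(a+1)-1\ge qs-1=q/p.\tag{20}$$

The comparison property then shows that $G$ is nondecreasing in $d$. By (17), the index can be rewritten as

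$$F(k,d)=q\sum_{i=1}^dr(k+i)-pG(1,k+d)-\lambda.$$

Each term is nonincreasing in $k$, so $F$ is too. This expression also shows that $F(k,0)\le0$. From (5), $F(k,d)\to-\infty$ as $k\to\infty$ with $d$ fixed. Thus $1\le d_1\le d_2\le\cdots$ and $d_k\to\infty$.

Since $F$ is nonincreasing in $k$, the sum $\sum_{j\ge0}z^jF(k+j,d)^+$ solves (19). By comparison,

$$G(k,d)=\sum_{j\ge0}z^jF(k+j,d)^+.\tag{21}$$

If $F(k,d)\le0$, then $G(k+1,d)=0$. If $F(k,d)>0$, then (18) gives $Q_0-Q_1=G(k,d)-(1-p)G(k+1,d)$, where $G(k+1,d)\le G(k,d)$ and $F\le G\le F/q$. Consequently,

$$Q_0-Q_1=F\ \text{ if }F\le0,\qquad pF\le Q_0-Q_1\le F/q\ \text{ if }F>0.\tag{22}$$

This proves part (a).

### B. Proof of Part (b)

We call $Q_w(v)-h(v)\ge0$ the *loss* of action $w$ in state $v$. The next two lemmas are proved in Appendix B.

**Lemma 2.** *If $\Delta(\theta)<\infty$, then as $T\to\infty$,*

$$\frac1T\sum_{t<T}\mathbb E[a(t)+\lambda w(t)]=g+\frac1T\sum_{t<T}\mathbb E\big[Q_{w(t)}(v(t))-h(v(t))\big]+o(1).\tag{23}$$

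**Lemma 3.** *The solution in Lemma 1 is unique, and*

$$g(\lambda)=\min_\theta\{\Delta(\theta)+\lambda\eta(\theta)\}.\tag{24}$$

*Every $\lambda$-greedy policy attains this minimum. If $\lambda_i\to\lambda$ and $\lambda_i$-greedy policies $\theta_i$ converge state by state to $\theta$, then $\theta$ is $\lambda$-greedy and $\eta(\theta_i)\to\eta(\theta)$.*

By (24), $g$ is concave and 1-Lipschitz, and $\Delta^*(\eta_C)\ge g(\lambda)-\lambda\eta_C$. A one-shot policy with large $\delta_2$ has finite AoI and rate below $\eta_C$. Hence $g(\lambda)-\lambda\eta_C\to-\infty$, and a maximizer $\lambda^*$ exists.

For a $\lambda$-greedy policy $\theta_\lambda$, (24) gives

$$(\lambda-\lambda^*)\,\eta(\theta_\lambda)\le g(\lambda)-g(\lambda^*)\le(\lambda-\lambda^*)\,\eta_C.$$

Take a subsequential limit of deterministic greedy policies as $\lambda\downarrow\lambda^*$. This gives a deterministic $\lambda^*$-greedy policy $\theta^+$ with $\eta(\theta^+)\le\eta_C$. If $\lambda^*=0$, this policy is optimal.

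Otherwise, a limit from the left gives a deterministic $\lambda^*$-greedy policy $\theta^-$ with $\eta(\theta^-)\ge\eta_C$. Enumerate the states. On the parameter interval $[1-2^{1-i},1-2^{-i}]$, move the forwarding probability in the $i$th state linearly from its value under $\theta^+$ to its value under $\theta^-$.

This defines a path on $[0,1]$ from $\theta^+$ to $\theta^-$. Each policy on it is $\lambda^*$-greedy and randomizes in at most one state. By Lemma 3 the rate is continuous along the path, so it equals $\eta_C$ at some point. The policy at that point has AoI $g(\lambda^*)-\lambda^*\eta_C$ and is optimal. ∎

## V. Proof of Theorems 2 and 3: Location of the Boundary

Let $e(a)=r(a)-s$, which is nonnegative and nonincreasing. Equation (5) becomes

$$F(k,d)=\ell(d)-k+q\sum_{i=k+1}^{k+d}e(i)-e(k+d).\tag{25}$$

The thresholds divide the integers $a\ge d_1$ into blocks $I_j=[d_j,d_{j+1})$, of sizes $m_j=d_{j+1}-d_j\ge0$. The key fact is that $e$ is nearly constant on each block, with a total error that does not depend on the size of the block. The next two lemmas are proved in Appendix C.

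**Lemma 4.** *(a) For all $a\ge1$, $e(a)>0$ and $e(a)\ge g-s-a$. If $a<d_1$, then $e(a)=g-s-a$.*

*(b) If $a\ge d_j$, then $e(a)\le\beta_j$.*

*(c) $\sum_{a\in I_j}(\beta_j-e(a))=O(z^j)$, uniformly in $j$ and $\lambda$.*

Let $g_1(\lambda)$ be the least value of $\Delta+\lambda\eta$ over one-shot policies.

**Lemma 5.** *Every causal policy satisfies $\Delta\ge\max\{s,\ 3/2+1/(2q\eta)\}$. Moreover,*

$$y+\frac32\le g(\lambda)\le g_1(\lambda)\le y+\frac32+O\Big(\frac1{1+y}\Big).\tag{26}$$

### A. Proof of Theorem 2

*1) Spacing of the thresholds.* Lemma 4 gives $g-s-\beta_1\le d_1\le g+1$, so $d_1=y+O(1)$. It also gives $e(a)=(g-s-a)^++O(1)$, so $e(j+1)=y+O(j)$.

For $a\ge d_1$ we have $r(a)\le\mu$. Since $F(j,d_j-1)\le0$, (20) yields

$$0<F(j,d)\le\mu\,(d-d_j+1),\qquad d\ge d_j.\tag{27}$$

Subtract (25) at $(j,d_j)$ from (25) at $(j+1,d_{j+1})$. Both values of $F$ are $O(1)$, and both terms $e(k+d)$ are at most $\beta_1$. Dividing by $q$, we obtain

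$$\frac{m_j}p-e(j+1)+\sum_{i=d_j+j+1}^{d_{j+1}+j+1}e(i)=O(1).$$

By Lemma 4(b), this sum differs from $\sum_{i\in I_j}e(i)$ by at most $(j+2)\beta_j=O(1)$. By Lemma 4(c), it therefore equals $m_j\beta_j+O(1)$. Since $1/p+\beta_j=1/(p(1-z^j))$, we get

$$m_j=p(1-z^j)\,y+O(j),\qquad\text{and hence}\qquad d_j=x_jy+O(j^2).\tag{28}$$

*2) Tail sums of $e$.* We claim that, uniformly in $k$ and $\lambda$,

$$\sum_{i>k}e(i)=\Psi(k)+O(1).\tag{29}$$

Consider first the indices $i<d_1$. Since $d_1\ge g-s-\beta_1$, their contribution is

$$\sum_{i>k}(g-s-i)^++O(1)=\frac12\Big[\big(g-s-k-\tfrac12\big)^+\Big]^2+O(1).$$

The bracket is $O(1+y)$. By (26), replacing $g$ with $y+3/2$ changes its square by $O(1)$. This gives the first term of (8).

By Lemma 4(c), the indices $i\ge d_1$ contribute

$$\sum_{j\ge1}\beta_j\big[(d_{j+1}-k-1)^+-(d_j-k-1)^+\big]+O(1).$$

By (28), this differs from the series in (8) by $O(1+\sum_jj^2\beta_j)=O(1)$. This proves (29). The errors in (28) grow with $j$, but here they are multiplied by geometrically decaying weights.

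*3) The uniform estimate.* Evaluate (25) at $(k,d_k)$, and use (26), (27), (29) and $e(k+d_k)\le\beta_1$. This gives

$$\frac{d_k}p+\Psi(k)-\Psi(k+d_k)=\frac{k+\lambda-y}q+O(1).$$

The left side of (9) is continuous and increases at rate at least $1/p$. Hence (9) has a unique solution, and $d_k-\hat d_k=O(1)$.

*4) The multiplier.* Let $\lambda=\lambda^*$, so that $\lambda\eta_C=y^2/(2X)$. Theorem 1 and Lemma 5 give

$$\frac32+\frac X2\le\Delta^*(\eta_C)=g-\frac{y^2}{2X}\le\frac32+\frac X2-\frac{(y-X)^2}{2X}+O\Big(\frac1{1+y}\Big).$$

Thus $(y-X)^2=O(X/(1+y))=O(1+|y-X|)$, which forces $y=X+O(1)$. ∎

### B. Proof of Theorem 3

Since $e$ is positive and nonincreasing, (25) gives

$$\ell(d)-k+(qd-1)\,e(k+d)\le F(k,d)\le\ell(d)-k+q\sum_{i>k}e(i).\tag{30}$$

The left inequality proves (a).

Under the assumptions of (b), every $i>k$ satisfies $i>1/q$ and $\ell(i)\ge1$. Part (a) then gives $i\ge d_{\lfloor\ell(i)\rfloor}$. By Lemma 4(b),

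$$e(i)\le\beta_{\lfloor\ell(i)\rfloor}\le\frac{z^{\ell(i)-1}}{pq}.$$

Summing over $i>k>\ell(d)$ gives $q\sum_{i>k}e(i)\le\omega(d)$. The right inequality in (30) now proves (b).

For (c), let $d$ be large. By (a) and (b), the linear rule gives the unique optimal action for every $k$ unless

$$\lfloor\ell(d)\rfloor+1-\ell(d)\le\omega(d).$$

If $q/p$ is rational, the left side takes finitely many positive values, so only finitely many $d$ are exceptional. For each of these $d$, we have $F(k,d)<0$ and $k>\ell(d)$ for all large $k$. Hence only finitely many states are exceptional.

If $q/p$ is irrational, $\ell(d)$ is equidistributed modulo one by Weyl's theorem. Since $\omega(d)\to0$, the exceptional $d$ have density zero. ∎

## VI. Proof of Theorems 4–6: Minimum AoI and Performance of DTR

We begin with Theorem 5, whose proof uses only the transitions (1).

### A. Proof of Theorem 5

Divide time into cycles that end with deliveries. The relay's ages in the delivery slots are independent copies of $J$. Put $\zeta=z^n$ and $f(u)=u(u+1)/2$, so that $f(u+u')=f(u)+f(u')+uu'$.

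After a delivery at relay age $J$, the destination's age starts at $J+1$. Packets received at destination ages up to $b$ are not forwarded. From age $M+1$ onwards, the relay repeatedly receives until it succeeds and then makes up to $n$ forwarding attempts.

The packet that is finally delivered is therefore received at destination age $Z=M+Y$, where

$$Y\overset{d}{=}N_p+B\,(n+Y').$$

Here $B$ is Bernoulli with mean $\zeta$, $Y'$ is a copy of $Y$, and the variables on the right are independent. The packet is delivered at attempt $J'$. The variables $J$, $Y$, $J'$ are independent, and the destination's ages in the cycle are $J+1,\dots,Z+J'$.

After the first cycle, the cycles form a stationary 1-dependent sequence, and the chain regenerates in $(2,0)$ whenever $J'=1$. Long-run averages are thus ratios of means per cycle. A cycle has mean length $\mathbb E[Z]$ and contains $1/q$ forwarding attempts on average. Hence

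$$\eta=\frac1{q\,\mathbb E[Z]},\qquad \Delta=\frac{\mathbb E[f(Z+J')-f(J)]}{\mathbb E[Z]}=\mathbb E[J]+\frac{\mathbb E[f(Z)]}{\mathbb E[Z]}.\tag{31}$$

With probability $\zeta^i$, a cycle contains an $(i+1)$th forwarded packet. Its gain is $M+in$ plus the sum of $i+1$ independent copies of $N_p$. Summing the generating functions over $i\ge0$ and dividing by $\mathbb E[Z]$ gives (15). The formula for $\pi_{k,d}$ holds because, for $k\ge2$ and $d>0$, the state $(k,d)$ is entered only from $(k-1,d)$.

The equation for $Y$ and the identity $\mathbb E[f(N_p)]=1/p^2$ give

$$\mathbb E[Y]=\frac{1/p+n\zeta}{1-\zeta},\qquad \mathbb E[f(Y)]=\mathbb E[Y]^2+\frac{\zeta f(n)}{1-\zeta}.$$

This proves the formula for $\eta$. Also $\mathbb E[J]=1/q-n\zeta/(1-\zeta)$. Substituting in (31), we obtain

$$\Delta=\frac1q+\frac1{p(1-\zeta)}+\frac{(1-\zeta)\,\mathbb E[f(M)]+\zeta f(n)}{(1-\zeta)\,\mathbb E[M]+1/p+n\zeta}.$$

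For $n\ge b$, summing the tail probabilities $\Pr\{J>j\}=(z^j-\zeta)/(1-\zeta)$ over $b\le j<n$, with weights $1$ and $j+1$, gives

$$(1-\zeta)\,\mathbb E[M]=b-n\zeta+\frac{z^b-\zeta}q,$$

$$(1-\zeta)\,\mathbb E[f(M)]=f(b)-\zeta f(n)+\frac{(1+qb)z^b-(1+qn)\zeta}{q^2}.$$

These yield (16). ∎

We record two consequences for one-shot policies. In this case $J=1$, the mean cycle length is $x=\mu+\delta_2-2$, and $\operatorname{Var}Z=\sigma^2$. By (31), and in agreement with the exact case of [1, Theorem 4],

$$\eta=\frac1{qx},\qquad \Delta+\lambda\eta=\frac32+\frac x2+\frac{\sigma^2+y^2}{2x}=y+\frac32+\frac{\sigma^2+(x-y)^2}{2x}.\tag{32}$$

The denominator in (15) factors as $(1-\rho u)(1-\rho'u)$, where $-\rho<\rho'<0$. Therefore, for all $i\ge0$,

$$\pi_{1,\delta_2+i}=\frac px\cdot\frac{\rho^{i+1}-\rho'^{\,i+1}}{\rho-\rho'}=\Theta\Big(\frac{\rho^i}x\Big).\tag{33}$$

### B. Proof of Theorem 4

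Let $\Gamma(\lambda)=g_1(\lambda)-g(\lambda)$. We first show that, for large $y$,

$$\Gamma(\lambda)=\Theta(\rho^{pqy}/y).\tag{34}$$

By Lemma 2, $\Gamma$ is the least stationary mean loss of a one-shot policy. By (28), $d_1=y+O(1)$ and $d_2-d_1=pqy+O(1)$.

For the upper bound, take $\delta_2=d_1$. This policy incurs a loss only in states with $k\ge2$ and $d\ge d_2$. By (22) and (27), that loss is at most $F(2,d)/q\le\mu(d-d_2+1)/q$. Since $\sum_{k\ge2}\pi_{k,d}=(z/p)\pi_{1,d}$, (33) gives

$$\Gamma=O\Big(\frac1y\sum_{d\ge d_2}(d-d_2+1)\,\rho^{d-d_1}\Big)=O(\rho^{pqy}/y).$$

For the lower bound, (26) and (32) show that a best one-shot policy has $(x-y)^2=O(x/y)$. Hence $x=y+O(1)$ and $\delta_2=d_1+O(1)$. This policy receives in state $(2,d_2+1)$, where (20) and (22) give a loss of at least $q$. By (33), this state has probability $\Theta(\rho^{pqy}/y)$. This proves (34).

Now let $X$ be large, and write $X=x+\phi$, where $x-\mu$ is a nonnegative integer. Choose $\lambda_1$ so that the corresponding value of $y$ satisfies $y_1^2=x(x+1)-\sigma^2$. Then $y_1=X+O(1)$.

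By (32), the one-shot policies with mean cycle lengths $x$ and $x+1$ both attain $g_1(\lambda_1)=x+2$. A suitable mixture of them has rate exactly $\eta_C$, and its AoI is

$$g_1(\lambda_1)-\lambda_1\eta_C=x+2-\frac{x(x+1)-\sigma^2}{2X}=\Delta_1(\eta_C).\tag{35}$$

The same mixture shows that $g_1(\lambda)\le\Delta_1(\eta_C)+\lambda\eta_C$ for every $\lambda$. By Theorem 1,

$$\Delta^*\ge g(\lambda_1)-\lambda_1\eta_C=\Delta_1-\Gamma(\lambda_1),\qquad \Delta^*=g(\lambda^*)-\lambda^*\eta_C\le\Delta_1-\Gamma(\lambda^*).$$

Both multipliers have $y=X+O(1)$, the second by Theorem 2. Since $pqX=p/\eta_C$, (34) gives (13). ∎

### C. Proof of Theorem 6

Take $\lambda=\lambda^*$. If $n<\infty$, DTR receives in state $(n+1,d)$, although $F(n+1,d)>0$ for large $d$. If $n=\infty$, it forwards in state $(k,\delta_2)$, although $F(k,\delta_2)<0$ for large $k$. By Theorem 5, these states have positive stationary probability.

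Lemma 2 then gives $\Delta+\lambda^*\eta>g(\lambda^*)$ for every DTR policy, and hence for every mixture. A feasible mixture therefore has $\Delta>g(\lambda^*)-\lambda^*\eta_C=\Delta^*$. This proves (a).

For (b), suppose that $n\ge2$, so that $\mathbb E[J]\ge1+z/(1+z)$. By (31) and Jensen's inequality,

$$\Delta+\lambda\eta\ge\mathbb E[J]+\frac12+\frac{\mathbb E[Z]}2+\frac{y^2}{2\,\mathbb E[Z]}\ge y+\frac32+\frac z{1+z}.$$

By (26), this exceeds $g_1(\lambda)$ for large $\lambda$. For small $\eta_C$, every DTR policy thus has $\Delta+\lambda_1\eta\ge g_1(\lambda_1)$. By (35), every feasible mixture has AoI at least $\Delta_1(\eta_C)$, and this value is attained. ∎

## VII. Explicit Policies and Numerical Examples

### A. Proof of Corollary 1

Take $\lambda=0$ and put $c=g-s$, so that $\ell(d)=qd/p+c$. Under a greedy policy each delivery needs its own successful reception. Hence $q\eta\le p(1-\eta)$, and every $0$-greedy policy is feasible and optimal when $\eta_C\ge p/(p+q)$.

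Both stated rules receive at $d=0$, and $d=1$ is unreachable. It remains to find the sign of $F$ for $d\ge2$. In both cases $d\ge2$ implies $d>1/q$. We will use the bound $q\sum_{j\ge N}\beta_j\le\beta_N$. By Lemma 5, and by (16) with $n=\infty$ and $b=1$,

$$0\le c\le c_0:=\frac p{q(p+q)}.\tag{36}$$

*(a)* Let $\nu=q/p$. If $k\le\nu d$, then $F>0$ by Theorem 3(a). Lemma 4(b) therefore gives $e(i)\le\beta_{\nu i}$ for $i\ge2$.

If $k\ge\nu d+1$, then $k\ge2\nu+1$. With $N=2\nu(\nu+1)$, (30) gives

$$F(k,d)\le c-1+\beta_N\le\frac1{2q}-1+\frac{z^4}{q(1-z^4)},$$

where we used $\nu z^{N-4}\le1$. The right side is negative, because $\frac12+z^4/(1-z^4)<0.543<q$.

*(b)* Here $s=65/21$ and $c_0=60/91$. We first improve the lower bound on $c$. By Lemma 2, the DTR policy with $n=\infty$ and $b=1$ has mean loss $c_0-c$. It forwards at relay age $k$ in a fraction $z^{k-1}/s$ of the slots. By (22) and (30), its loss in such a slot is at most $(k-2)^+$. Hence

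$$c_0-c\le\frac{z^2}{q^2s}=\frac{27}{455},\qquad\text{so}\qquad\frac35\le c\le\frac{60}{91}.\tag{37}$$

If $6k\le7d+3$, then $k\le\ell(d)$, and so $F>0$. In particular, $e(i)\le\beta_{i+1}$ for $i\ge3$.

If $6k\ge7d+4$, then $k\ge3$, and (30) gives

$$F(k,d)\le\frac{60}{91}-\frac23+\beta_5<-0.0073+0.0041<0.\qquad∎$$

### B. Comparison with the Results of [1]

Let $p=0.6$ and $q=0.7$. At $\eta_C=0.45$, the two deterministic policies computed in [1] differ in the state $(4,3)$. This is the first state on the line $6k=7d+3$ of Corollary 1(b).

For $\delta_1=\infty$ and $\delta_2=2$, (16) gives an average AoI of about $3.755$. The approximation in [1] gives about $3.464$. The latter value cannot be attained by any policy, since (37) shows that the minimum AoI is at least $s+3/5>3.695$.

## VIII. Conclusions

We located the switching boundary of the age-optimal half-duplex relay over memoryless erasure links with $p,q\in(0,1)$. All thresholds lie within a constant, depending only on $p$ and $q$, of an explicit curve. The boundary approaches a line of slope $q/p$, and for rational slopes it eventually follows that line exactly. For tight budgets, we found the minimum AoI up to an exponentially small error, whose order is also the loss of the best mixture of DTR policies. We also made the analysis of DTR exact. We have not obtained a closed form for $g(\lambda)$, which fixes the intercept of the line, or for the minimum AoI at a general budget.

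## Appendix A: Proof of Lemma 1

Let $V_\gamma$ be the optimal cost with discount factor $\gamma\in(0,1)$. It satisfies the discounted optimality equation, because costs are nonnegative and the action set is finite [13].

Regard a policy as a function of past actions and outcomes, so that it can be run from any initial state $(k,d)$. Let $\tau_1$ be the time at which the first successful forwarding is completed. Let $\tau_2\ge\tau_1$ be the time at which the first delivery of a newly received packet is completed. Then $a(t)=k+d+t$ for $t<\tau_1$, and $a(t)=k+t$ for $\tau_1\le t<\tau_2$. From $\tau_2$ onwards, $a(t)$ does not depend on $(k,d)$.

It follows that $V_\gamma$ is nondecreasing in both arguments, and that $V_\gamma(k,d)\le V_\gamma(k+d,0)$. Moreover, $V_\gamma(a,0)$ is an infimum of affine functions of $a$ with slopes $\mathbb E[\sum_{t<\tau_2}\gamma^t]$, so it is concave. Under every policy, $\tau_2$ is stochastically at least the sum of independent variables $N_p$ and $N_q$. The increments of $V_\gamma(\cdot,0)$ are therefore at least $\mathbb E[\sum_{t<N_p+N_q}\gamma^t]$, which tends to $s$ as $\gamma\uparrow1$.

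Consider the policy that receives until it succeeds, forwards once, and repeats. Its first delivery puts the system in $(2,0)$. The time this takes has a finite second moment and does not depend on the initial state. Hence

$$V_\gamma(k,d)\le C(k+d)+\gamma V_\gamma(2,0),$$

with $C=O(1+\lambda)$. In particular, $0\le(1-\gamma)V_\gamma(2,0)\le2C$.

At time $\tau_1$ the state is $(k',0)$ with $k'\ge2$, and its value is at least $V_\gamma(2,0)$. Under a discount-optimal policy, we thus have

$$V_\gamma(k,d)-V_\gamma(2,0)\ge\mathbb E\Big[\sum_{t<\tau_1}\gamma^t(1+t-2C)\Big]\ge-2C^2.$$

A diagonal argument gives a sequence $\gamma\uparrow1$ along which $(1-\gamma)V_\gamma(2,0)\to g$ and $V_\gamma-V_\gamma(2,0)\to h$ pointwise. Each state has finitely many successors, so the optimality equation passes to the limit. So do properties (a)–(c). ∎

## Appendix B: Proof of Lemmas in Section IV

### A. Proof of Lemma 2

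By (4),

$$Q_{w(t)}(v(t))=a(t)+\lambda w(t)-g+\mathbb E[h(v(t+1))\mid v(t),w(t)].$$

Summing over $t<T$ gives (23) with the remainder $-\mathbb E[h(v(T))]/T$.

The age starts at $2$ and rises by at most one per slot, so $\sum_{t\le T}a(t)\ge a(T)^2/2$. If $\Delta(\theta)<\infty$, then $\mathbb E[a(T)^2]$ grows at most linearly in $T$. By Lemma 1(a), the remainder tends to zero. ∎

### B. Proof of Lemma 3

Fix any solution with the properties in Lemma 1. If $a<d_1$, then (17) and (21) give $g-a=r(a)>0$. Hence $d_1\le g+1$.

Suppose that all actions succeed for $d_1+2$ consecutive slots. From any state, a greedy policy then reaches relay age $1$ within two slots. Each further reception raises the gain by one, and the policy forwards at the latest when the gain reaches $d_1$. It therefore visits $(2,0)$ within these slots.

This event has probability at least $(pq)^{d_1+2}$. The first positive time $\tau$ at which $(2,0)$ is visited thus has a geometric tail. The tail bound is uniform over initial states, greedy policies and bounded sets of $\lambda$.

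By the renewal reward theorem, the averages in (2) are finite limits for a greedy policy. Such a policy has zero loss, so Lemma 2 gives (24). In particular, $g$ is unique and 1-Lipschitz in $\lambda$.

Under a policy that is greedy for $h$, iterating (4) up to time $\tau$ gives

$$h(v)=\mathbb E_v\Big[\sum_{t<\tau}(a(t)+\lambda w(t)-g)\Big].$$

The geometric tail and Lemma 1(a) justify stopping at $\tau$. Any other solution $h'$ with the properties in Lemma 1 is bounded above by the same expectation. Thus $h'\le h$, and $h'=h$ by symmetry.

If $\lambda_i\to\lambda$, the corresponding solutions are pointwise bounded, and each of their limit points is such a solution for $\lambda$. By uniqueness, $h$ and $F$ are continuous in $\lambda$. A limit of $\lambda_i$-greedy policies is therefore $\lambda$-greedy.

Finally, $\eta=\mathbb E[\sum_{t<\tau}w(t)]/\mathbb E[\tau]$. The probability of each finite path is continuous in the policy. The uniform geometric tail then gives the convergence of both expectations. ∎

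## Appendix C: Proof of Lemmas in Section V

### A. Proof of Lemma 4

Let $K(a)$ be the number of $k\ge1$ with $F(k,a)>0$. It is finite, and it equals $j$ on $I_j$. By (21),

$$G(1,a)=\max_{n\ge0}\sum_{j=1}^nz^{j-1}F(j,a),$$

and the maximum is attained at $n=K(a)$. By (20), replacing $a$ with $a+1$ increases the $n$th sum by the telescoping amount

$$D_n(a)=r(a+1)-z^nr(a+n+1)-\frac{1-z^n}q.$$

Therefore

$$D_{K(a)}(a)\le G(1,a+1)-G(1,a)\le D_{K(a+1)}(a).$$

By (17), $r(a)=r(a+1)+1-p\,[G(1,a+1)-G(1,a)]$. Subtracting $s$ gives

$$B_{K(a+1)}(a)\le e(a)\le B_{K(a)}(a),\qquad B_n(a):=(1-p)\,e(a+1)+z^n\,[1+p\,e(a+n+1)].\tag{38}$$

*(a)* The left inequality in (38) gives $e(a)>0$. The other claims follow from (17), since $G(1,a)\ge0$, with equality for $a<d_1$.

*(b)* If $a\ge d_j$, then $K(a)\ge j$. As $e$ is nonincreasing, (38) gives $e(a)\le(1-p)e(a)+z^j[1+pe(a)]$. This is equivalent to $e(a)\le\beta_j$.

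*(c)* Suppose that $I_j$ is nonempty. For $a\ge d_j$, let $\xi(a)=\beta_j-e(a)\in[0,\beta_j]$, and let $S=\sum_{a\in I_j}\xi(a)$.

If $a$ and $a+1$ both lie in $I_j$, the two bounds in (38) coincide. Since $\beta_j=(1-p)\beta_j+z^j(1+p\beta_j)$, we get

$$\xi(a)=(1-p)\,\xi(a+1)+pz^j\,\xi(a+j+1).$$

Sum this over $d_j\le a\le d_{j+1}-2$. The left side omits one term of $S$. At most $j$ of the indices $a+j+1$ lie beyond $I_j$. Hence

$$S-\beta_j\le(1-p)S+pz^j(S+j\beta_j),$$

and so

$$S\le\frac{\beta_j(1+pjz^j)}{p(1-z^j)}=O(z^j).\qquad∎$$

### B. Proof of Lemma 5

Generate the outcomes of both links in every slot in advance. Looking back from time $t$, find the latest slot in which forwarding would have succeeded. Then find the latest earlier slot in which reception would have succeeded. No packet at the destination can be newer than that slot. Hence $a(t)$ is stochastically at least $\min\{t,N_p+N_q\}$, which gives $\Delta\ge s$.

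If there are $L$ successful forwardings in the first $T$ slots, they split these slots into at most $L+1$ intervals. In each interval the age starts at $2$ or more and rises by one per slot. By convexity,

$$\sum_{t<T}a(t)\ge\frac{3T}2+\frac{T^2}{2(L+1)}.$$

Since $\mathbb E[L]=q\sum_{t<T}\mathbb E[w(t)]$, Jensen's inequality gives $\Delta\ge3/2+1/(2q\eta)$. Adding $\lambda\eta$ and minimizing over $\eta>0$ gives $g\ge y+3/2$.

The inequality $g\le g_1$ follows from (24). For the last inequality in (26), use (32) with the least $x\in\{\mu,\mu+1,\dots\}$ such that $x\ge y$. Then $0\le x-y\le\mu$ and $x\ge(1+y)/2$. Therefore

$$g_1\le y+\frac32+\frac{\sigma^2+\mu^2}{1+y}.\qquad∎$$
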